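# Two Limits of the Irrepresentable Condition in Compressive Network Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Radon basis pursuit reconstructs weighted $k$-cliques on $n$ nodes from their sums over $j$-sets. Jiang, Yao, Liu and Guibas based its recovery theory on the irrepresentable condition. We establish two limits of this condition for every fixed $j\ge2$.

First, it does not make recovery tractable when $k$ is part of the input. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm finds even one true clique on all instances satisfying the condition. This holds for noiseless data, unit weights and orthogonal true columns. The proof turns a Boolean formula into a hypergraph in which the number of $k$-cliques through every edge equals the number of satisfying assignments.

Second, for fixed $k>j$, the largest family satisfying the condition has the order of the Ruzsa–Szemerédi number, and hence has $o(n^j)$ members. This bound needs no assumption on overlaps and no margin in the condition.

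## 1 Introduction

Groups in a network are often observed only through interactions among a few of their members. Jiang, Yao, Liu and Guibas (2011) proposed to recover such groups by $\ell_1$ minimization over a dictionary with one column for each $k$-set. The method, *Radon basis pursuit*, is exact under the *irrepresentable condition* (IRR) of sparse approximation and regression (Tropp, 2004; Zhao and Yu, 2006). They showed that IRR holds when any two cliques share at most $j-2$ nodes, and that it can fail at overlap $j-1$. Because the dictionary is exponentially large, they also gave a column generation algorithm whose $0.94$ approximation factor rests on an average-case analysis.

Their overlap criterion is only sufficient, so one may hope to extend the theory to every family satisfying IRR. This raises two questions. Can all such families be recovered in time polynomial in $n$ and $k$? How many cliques can they contain?

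Earlier hardness results do not answer the first question. Partitioning a graph into cliques is NP-hard (Holyer, 1981), as are weighted versions of the problem (see Caprara et al., 2026), but these results assume no recovery condition. The closest result known to us is that of Gottlob (2012) on minimal constraint networks. In graph language, it says that finding a $k$-clique stays NP-hard when every edge lies in *at least* one $k$-clique. That promise allows many competing cliques. For edge-disjoint cliques, IRR requires every edge to lie in *exactly* one, so the data determine the signal and basis pursuit returns it. We prove hardness under this stronger promise, using randomized reductions (Theorem 3). For every fixed $j\ge2$, recovery thus passes from easy at overlap $j-2$ to hard at overlap $j-1$, even if IRR is guaranteed.

For the second question, the overlap criterion allows only $O(n^{j-1})$ cliques, while linear independence gives the upper bound $\binom nj$. When the true columns are orthogonal, the question is a restatement of the problem of Ruzsa and Szemerédi (1978) and its hypergraph version. We show that, for fixed $j$ and $k$, arbitrary overlaps gain at most a constant factor (Theorem 7).

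Section 2 fixes notation and describes the families behind both results. Section 3 states the detection problem. Section 4 contains the theorems and their proofs, and Section 5 lists what remains open.

## 2 Main Idea

Let $2\le j<k\le n$ and $m=\binom kj$, and write $[k]=\{1,\dots,k\}$. The $j$-subsets of a set of nodes $\rho$ are its *faces*. Let $a_\rho$ be their indicator vector, so that
$$\langle a_\rho,a_{\rho'}\rangle=\binom{|\rho\cap\rho'|}{j}.$$
The Radon dictionary $A$ has the columns $a_\tau$ with $|\tau|=k$. We omit the normalization $m^{-1/2}$, which does not affect IRR. Given $b=Ax_0$, Radon basis pursuit solves
$$(\mathcal P_1)\qquad \min\|x\|_1\quad\text{subject to}\quad Ax=b.$$

**Irrepresentable Condition (IRR).** A family $T$ of $k$-sets satisfies IRR if the submatrix $A_T$ has independent columns and $L=(A_T^*A_T)^{-1}A_T^*$ satisfies
$$\|La_\tau\|_1<1\qquad\text{for every $k$-set }\tau\notin T.$$

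Under IRR, every $x_0$ supported on $T$ is the unique solution of $\mathcal P_1$ (Tropp, 2004; Jiang et al., 2011, Section 5.2).

A *$j$-graph* is a collection of $j$-sets, called edges. A *$k$-clique* of it is a $k$-set all of whose faces are edges. The *shadow* $\partial T$ is the $j$-graph formed by the faces of the members of $T$.

Call $T$ a *Ruzsa–Szemerédi family*, or *RS family*, if distinct members share at most $j-1$ nodes and $\partial T$ has no $k$-cliques outside $T$. Equivalently, every edge of $\partial T$ lies in exactly one $k$-clique. Subfamilies of RS families are RS families. Let $\mathrm{rs}_{j,k}(n)$ be the largest size of an RS family on $n$ nodes.

**Proposition 1.** *A family with overlaps at most $j-1$ satisfies IRR if and only if it is an RS family. In that case $\|La_\tau\|_1\le1-1/m$ for all $\tau\notin T$.*

*Proof.* We have $A_T^*A_T=mI$. Hence $\|La_\tau\|_1=\frac1m\sum_{\sigma\in T}\binom{|\sigma\cap\tau|}{j}$, which is the fraction of the faces of $\tau$ that lie in $\partial T$. ∎

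This calculation is the one used by Jiang et al. (2011, Section 5.3). We will show that RS families can hide the solution of any satisfiability problem with a unique solution, and that no family satisfying IRR is much larger than the largest of them.

## 3 Clique Detection

For computational statements, $j$ is fixed and the input is $(n,k,b)$. An algorithm outputs an explicit list of $k$-sets, possibly with weights. Three examples with $j=2$ illustrate the possible situations.

**Example 1 (Disjoint teams).** If the cliques are disjoint, each is a connected component of the observed network.

**Example 2 (An octahedron).** Four alternate triangles of an octahedron have overlap one, and they give the same data as the other four. Recovery is impossible.

**Example 3 (Rows and columns).** The rows and columns of a $k\times k$ grid also have overlap one, but they form an RS family. Basis pursuit recovers them.

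The first example generalizes to the whole range of the overlap criterion.

**Proposition 2.** *If the members of $\operatorname{supp}(x_0)$ overlap in at most $j-2$ nodes, then $x_0$ can be computed from $b=Ax_0$ in polynomial time.*

*Proof.* Take a $j$-set $e$ with $b_e\ne0$ and a $(j-1)$-set $\rho\subset e$. Exactly one true clique contains $\rho$. It equals $\rho\cup\{v\notin\rho:b_{\rho\cup\{v\}}\ne0\}$, and its weight is $b_e$. Every true clique is found in this way. ∎

The third example has no such generalization, as we now show.

## 4 Mathematical Theory

### 4.1 Failure of Polynomial Time Recovery

The *randomized exponential time hypothesis* states that, for some $c>0$, no randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$.

**Theorem 3.** *Fix $j\ge2$. Consider the inputs $b=A\mathbf 1_T$, where $T$ is a nonempty family of $k$-sets that satisfies IRR and has overlaps at most $j-1$. Suppose that, on every such input, a randomized algorithm outputs a list containing a member of $T$ with probability at least $1/2$.*

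1. *If it runs in time polynomial in $n$ and $k$, then $\mathrm{NP}=\mathrm{RP}$.*
2. *If it runs in time $2^{o(k)}n^{O(1)}$, then the randomized exponential time hypothesis is false.*

*Both statements hold even for inputs with $n\le k^{C_j}$, for a suitable constant $C_j$.*

On these inputs exhaustive search takes time $2^{O(k\log k)}$, so the second bound is within a logarithmic factor of optimal in the exponent.

The theorem also covers approximate recovery of $x_0=\mathbf 1_T$. If the support of $\hat x$ misses $T$, then $\|\hat x-x_0\|_1\ge\|x_0\|_1$. It is therefore hard even to improve on the estimate zero. If such an $\hat x$ also satisfies $A\hat x=b$, then
$$m|T|=\langle b,A\hat x\rangle\le(m-1)\|\hat x\|_1.$$
So it is equally hard to find a feasible point of $\mathcal P_1$ with value below $m/(m-1)$ times the optimum.

The theorem does not exclude a $0.94$-approximation of the objective. It shows that, unless $\mathrm{NP}=\mathrm{RP}$, any such polynomial time algorithm misses every true clique on some inputs satisfying IRR.

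Theorem 3 follows from a deterministic construction. Below, a *formula* is a 3-CNF formula in which each clause has three distinct variables and each variable occurs.

**Theorem 4.** *Fix $j\ge2$. Given a formula $\varphi$ with $h\ge1$ clauses, put $k=h+j$. In polynomial time one can construct a $j$-graph $G$ on at most $k^{C_j}$ nodes such that:*

1. *$G$ has a $k$-clique if and only if $\varphi$ is satisfiable;*
2. *the number of $k$-cliques through each edge of $G$ equals the number of satisfying assignments of $\varphi$.*

*Proof of Theorem 3.* We use three published results.

- If a randomized polynomial time algorithm accepts uniquely satisfiable 3-CNFs with probability at least $1/2$ and never accepts unsatisfiable ones, then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).
- If this task can be done in time $O(2^{\varepsilon N})$ for every $\varepsilon>0$, then so can 3-SAT, by a randomized algorithm (Calabro et al., 2008).
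- For every $\varepsilon>0$, a 3-CNF on $N$ variables can be written, in time $2^{\varepsilon N}N^{O(1)}$, as a disjunction of at most $2^{\varepsilon N}$ 3-CNFs on the same variables with $O_\varepsilon(N)$ clauses each (Impagliazzo, Paturi and Zane, 2001).

Let $\varphi$ have at most one satisfying assignment. We may assume it has the required form: delete unused variables, and pad short clauses with other variables in all sign patterns. Construct $G$ and run the algorithm on the indicator vector $b$ of its edges, stopping at the time bound. Accept if a listed set is a $k$-clique of $G$.

An unsatisfiable formula is never accepted. If $\varphi$ is uniquely satisfiable, the $k$-cliques of $G$ form a nonempty RS family $T$ with $b=A\mathbf 1_T$. By Proposition 1 this is a legal input, so we accept with probability at least $1/2$. This proves the first statement.

In the second case the test takes time $2^{o(h)}$. Apply it to each formula in the sparse disjunction. Each has at most one satisfying assignment, and the total time is $2^{\varepsilon N+o(N)}$. The result of Calabro et al. completes the proof. ∎

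### 4.2 Encoding a Formula by Pairwise Data

The difficulty in Theorem 4 is that the edges must be written down without knowing a satisfying assignment. Yet each satisfying assignment must yield cliques that cover those edges exactly once.

We let a seed disguise the assignment. Any $j$ nodes of a clique will reveal nothing about the assignment, but together with the assignment they will determine the seed. The first requirement comes from zero-knowledge proofs, such as the color permutation of Goldreich, Micali and Wigderson (1991). The second gives the exact count.

**Options and conflicts.** Each clause is satisfied by seven assignments of its variables. Call these its *options*, and number them by $\mathbb F_7$. For each variable, list the clauses containing it. Options of two consecutive clauses in this list *conflict* if they give that variable different values.

A *solution* is a vector $v\in\mathbb F_7^h$ that chooses no two conflicting options. Solutions correspond bijectively to satisfying assignments.

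**Encodings.** An *encoding of order $j$* consists of a nonempty finite seed set $\Omega$, a $k$-partite $j$-graph $G$, and a $k$-set $\sigma(\omega,v)$ with one node in each part for every $\omega\in\Omega$ and $v\in\mathbb F_7^h$. There are $j$ *reference parts* and $h$ *clause parts*. We require:

- **(E0)** The nodes of $\sigma(\omega,v)$ in the reference parts depend only on $\omega$.
- **(E1)** For every solution $v$ and every choice of $j$ parts, restricting $\sigma(\omega,v)$ to those parts is a bijection from $\Omega$ onto the edges of $G$ on those parts.
- **(E2)** Every $k$-clique of $G$ equals $\sigma(\omega,v)$ for exactly one pair of a seed $\omega$ and a solution $v$.

The encoding is *efficient* if $\Omega$ and $G$ can be listed, and $\sigma$ evaluated, in time polynomial in $h$.

By (E1), each solution contributes exactly one clique through each edge. By (E2), these cliques are distinct and there are no others. Theorem 4 therefore follows from Lemmas 5 and 6.

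**Lemma 5.** *Every formula has an efficient encoding of order $2$.*

*Proof.* We first represent the options of each clause by the points of a line.

Each clause takes part in at most $6\cdot49=294$ conflicts. Color the conflicts greedily with $587$ colors so that no clause takes part in two conflicts of one color.

Let $r\ge1$ be least with $7^r\ge h$, and give the clauses distinct names $\nu_i\in\mathbb F_7^r$. Let $\mathbb F$ be the field of order $7^{2r+1}$, with its additive group identified with $\mathbb F_7^r\times\mathbb F_7^{r+1}$. Fix linearly independent $g,g'\in\mathbb F_7^{r+1}$.

Put $X=\mathbb F^{588}$, with one coordinate for each color and one extra coordinate. For option $s$ of clause $i$, define $u_i(s)\in X$ as follows.

- Suppose a conflict joins option $s_0$ of clause $i$ to option $s_0'$ of clause $i'>i$. In the coordinate of its color, $u_i(s)$ has the entry $(\nu_i,(s-s_0)g)$ and $u_{i'}(s)$ has the entry $(\nu_i,(s-s_0')g')$.
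- If clause $i$ has no conflict of a given color, $u_i(s)$ has the entry $(\nu_i,0)$ in that coordinate.
- In the extra coordinate, $u_i(s)$ has the entry $(\nu_i,s(\nu_i,1))$.

Let $X^\circ$ be the set of vectors in $X$ with no zero coordinate. For $i\ne i'$, the construction gives
$$u_i(s)-u_{i'}(s')\in X^\circ\iff\text{the two options do not conflict}.\tag{1}$$
Also $u_i(s)=c_i+sd_i$ for some $c_i,d_i\in X$. The extra coordinate shows that the $d_i$ are nonzero and pairwise non-proportional over $\mathbb F_7$.

We use two products on $X$. The first is the coordinatewise product $\alpha\circ y$, and $\alpha^{-1}$ denotes the coordinatewise inverse of $\alpha\in X^\circ$. For the second, identify $X$ additively with the field of order $|X|$. Both fields have size polynomial in $h$, so they can be constructed by exhaustive search. Using the second product, put
$$P_i(y)=y^7-d_i^6\,y.$$
These maps are additive, and
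$$\ker P_i=\mathbb F_7d_i,\qquad P_i-P_{i'}\text{ is a bijection for }i\ne i'.\tag{2}$$
Indeed, $P_i$ has at most seven roots, and $d_i^6=d_{i'}^6$ would force $d_i/d_{i'}\in\mathbb F_7$. Property (2) underlies a standard example of a scattered subspace in finite geometry (Blokhuis and Lavrauw, 2000).

*The graph.* The seeds are $\omega=(\alpha,\beta,y,z)\in X^\circ\times X^3$. The reference parts $R_1,R_2$ are copies of $X^\circ\times X^2$, and each clause part $V_i$ is a copy of $X^2$. The nodes of $\sigma(\omega,v)$ are
$$(\alpha,y,z)\in R_1,\qquad(\alpha,\ \beta+\alpha\circ y,\ z)\in R_2,\qquad\big(\beta+\alpha\circ u_i(v_i),\ z+P_i(y)\big)\in V_i.$$
The edges are given by the following rules, none of which refers to a solution.

| Parts | Nodes | Adjacent exactly when |
|---|---|---|
| $R_1,R_2$ | $(\alpha,y,z),\ (\alpha',w,z')$ | $\alpha=\alpha'$ and $z=z'$ |
| $R_1,V_i$ | $(\alpha,y,z),\ (p,q)$ | $q=z+P_i(y)$ |
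| $R_2,V_i$ | $(\alpha,w,z),\ (p,q)$ | $q=z+P_i\big(c_i+\alpha^{-1}\circ(w-p)\big)$ |
| $V_i,V_{i'}$ | $(p,q),\ (p',q')$ | $p-p'\in X^\circ$ |

Property (E0) is immediate.

*Proof of (E1).* Fix a solution $v$ and write $u_i=u_i(v_i)$. We treat the four rows in turn.

1. An edge is a free choice of $(\alpha,y,z,w)$. Its unique seed has $\beta=w-\alpha\circ y$.
2. An edge is a free choice of $(\alpha,y,z,p)$. Its unique seed has $\beta=p-\alpha\circ u_i$.
3. An edge is a free choice of $(\alpha,w,z,p)$. Exactly one seed produces these four values, namely the one with $\beta=p-\alpha\circ u_i$ and $y=u_i+\alpha^{-1}\circ(w-p)$. Since $P_i(u_i)=P_i(c_i)$, this seed also produces the prescribed $q$.
4. We have $p-p'=\alpha\circ(u_i-u_{i'})$. By (1), the map $(\alpha,\beta)\mapsto(p,p')$ is a bijection onto the pairs with difference in $X^\circ$. We also have $q-q'=(P_i-P_{i'})(y)$. By (2), the map $(y,z)\mapsto(q,q')$ is a bijection of $X^2$.

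*Proof of (E2).* A $k$-clique has one node in each part. Its two reference nodes determine a unique seed $(\alpha,\beta,y,z)$, with $w=\beta+\alpha\circ y$.

Let $(p_i,q_i)$ be its node in $V_i$, and put $u_i'=\alpha^{-1}\circ(p_i-\beta)$. Adjacency to the two reference nodes gives
$$q_i=z+P_i(y)=z+P_i(c_i+y-u_i').$$
Hence $u_i'-c_i\in\ker P_i$, and $u_i'=u_i(v_i)$ for a unique $v_i\in\mathbb F_7$. The clique is therefore $\sigma(\omega,v)$. Adjacency between the clause parts, together with (1), shows that $v$ is a solution. ∎

### 4.3 Passing to Higher Order Data

We raise the order by two applications of polynomial secret sharing (Shamir, 1979). One polynomial masks the old nodes and the other distributes the old seed.

**Lemma 6.** *For fixed $j\ge2$, an efficient encoding of order $j$ yields an efficient encoding of order $j+1$.*

*Proof.* Number the old parts $1,\dots,k$. Choose a prime field $\mathbb K$ of polynomial size that is larger than $k$, $|\Omega|$ and every part. Identify $\Omega$, and each part separately, with subsets of $\mathbb K$.

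For a polynomial $g\in\mathbb K[t]$ of degree at most $j$, let $\omega(g)$ be its coefficient of $t^j$. A new seed is a pair $(f,g)$ of polynomials of degree at most $j$ with $\omega(g)\in\Omega$.

Add a reference part $0$ whose nodes are all the polynomials $f$. Replace each clause part $i$ by the set of pairs $(p_i,q_i)\in\mathbb K^2$. Replace each old reference part $i$ by the set of triples $(p_i,q_i,r_i)\in\mathbb K^3$.

Let $\lambda_i$ be the node of $\sigma(\omega(g),v)$ in part $i$. The new set $\sigma'((f,g),v)$ has the node $f$ in part $0$, and in the other parts it has
$$p_i=\lambda_i+f(i),\qquad q_i=g(i),\qquad r_i=\lambda_i\ \text{ (reference parts only)}.$$
For a reference part, $\lambda_i$ depends only on the old seed, and we write it as $\lambda_i(\omega)$. Thus (E0) holds.

There are two kinds of edges.

- **(a)** On the parts $\{0\}\cup I$ with $I\subset[k]$ and $|I|=j$, we require that $(p_i-f(i))_{i\in I}$ is an old edge on the parts $I$. We also require $r_i=p_i-f(i)$ for each reference part $i\in I$.
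- **(b)** On the parts $I\subset[k]$ with $|I|=j+1$, let $g$ be the polynomial of degree at most $j$ with $g(i)=q_i$ for $i\in I$. We require $\omega(g)\in\Omega$, and $r_i=\lambda_i(\omega(g))$ for each reference part $i\in I$.

These edges can be listed in polynomial time without knowing a solution.

*Proof of (E1).* Fix a solution $v$. By the old (E1), every new seed produces an edge on every $j+1$ parts. It remains to show that each edge comes from exactly one seed.

An edge of kind (a) specifies $f$ and an old edge. The old edge comes from exactly one $\omega$. Exactly one $g$ has $\omega(g)=\omega$ and the $j$ prescribed values $q_i$. This seed $(f,g)$ produces the edge.

An edge of kind (b) specifies $g$, and hence all the $\lambda_i$. Exactly one $f$ has the $j+1$ values $f(i)=p_i-\lambda_i$. Again $(f,g)$ produces the edge.

*Proof of (E2).* Take a $(k+1)$-clique, with node $f$ in part $0$. Its edges of kind (a) show that $(p_i-f(i))_{i\in[k]}$ is an old clique. That clique equals $\sigma(\omega,v)$ for a unique seed and solution, and $r_i=\lambda_i(\omega)$ in the old reference parts.

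Let $g$ be the unique polynomial with $\omega(g)=\omega$ and $g(i)=q_i$ at the $j$ old reference parts. For a clause part $l$, consider the edge of kind (b) on $l$ and those $j$ parts. Its interpolating polynomial $g_l$ satisfies
$$\lambda_i(\omega(g_l))=r_i=\lambda_i(\omega)$$
at all $j$ old reference parts. The old (E1) gives $\omega(g_l)=\omega$. Hence $g_l=g$ and $q_l=g(l)$.

The clique is therefore $\sigma'((f,g),v)$, and each of $f,g,v$ was forced. ∎

This completes the proofs of Theorems 3 and 4.

### 4.4 The Number of Cliques Allowed by IRR

In this subsection $j$ and $k$ are both fixed. Implied constants depend only on them.

**Theorem 7.** *For $2\le j<k$ there is a constant $C$ such that, for all sufficiently large $n$,*
$$\mathrm{rs}_{j,k}(n)\ \le\ \max\{|T|:T\text{ satisfies IRR on $n$ nodes}\}\ \le\ C\,\mathrm{rs}_{j,k}(n).$$
*In particular, the maximum is $o(n^j)$ and at least $n^je^{-O(\sqrt{\log n})}$.*

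The left inequality is Proposition 1. The last sentence follows from two known results.

Gowers and Janzer (2020, Theorem 1.2) construct graphs with $n^je^{-O(\sqrt{\log n})}$ copies of $K_k$ in which every $K_j$ lies in at most one $K_k$. These copies form an RS family.

The hypergraph removal lemma of Gowers and of Nagle, Rödl, Schacht and Skokan (see Tao, 2006) says that a $j$-graph with $o(n^k)$ $k$-cliques can be cleared of them by deleting $o(n^j)$ edges. The shadow of an RS family has at most $n^j$ cliques, and they are edge-disjoint. So $\mathrm{rs}_{j,k}(n)=o(n^j)$.

The new part is the right inequality, where the columns need not be orthogonal and $L$ may have entries of both signs. We need two lemmas. The first is a simple form of the delta-system method (Füredi, 1983). For a member $\sigma$ of a $k$-partite family and $J\subset[k]$, write $\sigma_J$ for its nodes in the parts $J$.

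**Lemma 8.** *Let $D>1$. Every nonempty $k$-partite family has a subfamily $F_0$, of relative size at least $D^{-2^k}$, in which each $J\subset[k]$ is either* light, *meaning that $\sigma\mapsto\sigma_J$ is injective, or* heavy, *meaning that this map takes at most $|F_0|/D$ values.*

*Proof.* If $J$ is neither, keep one member for each value of $\sigma_J$. This loses a factor of at most $D$ and makes $J$ permanently light. There are at most $2^k$ such steps. ∎

**Lemma 9.** *For $0\le z\le j-2$, we have $n^z\,\mathrm{rs}_{j-z,k-z}(n)=O(\mathrm{rs}_{j,k}(n))$.*

*Proof.* By iteration, it suffices to treat $z=1$ and $j\ge3$. Take a largest RS family for $(j-1,k-1)$. A random partition of the nodes retains a constant fraction of it as a $(k-1)$-partite family $F$, and $|F|\le n^{j-1}$.

Enlarge each part to $n$ nodes and add a new part of $n$ nodes. For each new node $x$, permute each old part independently and uniformly at random, and adjoin $x$ to every member of the resulting copy of $F$.

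Two sets with the same $x$ share no face. Two sets with different $x$ share a face with probability at most $mn^{-j}$. So each set shares a face with at most $m$ others in expectation. By Turán's theorem, for some outcome we can keep at least $n|F|/(m+1)$ sets, no two of which share a face.

A $k$-clique in their shadow has one node in each part, including some new node $x$. Its faces through $x$ show that it is a retained set, because the retained part of the copy at $x$ is an RS family. We thus have an RS family on $kn$ nodes. Restricting to $n$ random nodes keeps a constant fraction in expectation. ∎

*Proof of Theorem 7.* Let $T$ satisfy IRR, so that $\|La_\tau\|_1\le1$ for every $k$-set $\tau$. We choose a small $\xi>0$ depending on $j,k$, and then a large $D$. Constants in $O(\xi)$ do not depend on $\xi$ or $D$.

The plan is to find a large subfamily on which $L$ has a simple form, and to split it into RS families.

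*Step 1: A subfamily on which $L$ is local.*

The inclusion matrix of $j$-sets against $k$-sets on $j+k$ points is invertible (Gottlieb, 1966). So every coordinate vector is a combination of columns of $A$ whose coefficients have $\ell_1$ norm at most some $\Lambda=\Lambda(j,k)$. Hence every column of $L$ has $\ell_1$ norm at most $\Lambda$.

Columns of $L$ outside $\partial T$ vanish. Therefore at least half of the rows have $\ell_1$ norm at most $2m\Lambda$. Keep the corresponding members of $T$, pass to a $k$-partite subfamily of constant relative size, and apply Lemma 8 to obtain $F_0$. The words light and heavy always refer to $F_0$.

Discard $\sigma\in F_0$ in either of the following cases:

- for some heavy $J$, fewer than $\sqrt D$ members of $F_0$ contain $\sigma_J$;
- for some heavy $j$-set $I$, we have $|L(\sigma,\sigma_I)|>\xi$.

Each column of $L$ has at most $\Lambda/\xi$ entries exceeding $\xi$ in absolute value. The discarded fraction is thus at most $2^k/\sqrt D+m\Lambda/(\xi D)$, which is at most $1/2$ for large $D$.

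For each remaining $\sigma$, let $\sigma^+$ be another member of $T$ sharing a face with it. If there is none, put $\sigma^+=\sigma$. By the pigeonhole principle, after losing a constant factor there are a set $Q\subset[k]$ and numbers $t_I$, zero for heavy $I$, such that all remaining $\sigma$ satisfy
$$\sigma\cap\sigma^+=\sigma_Q,\qquad |L(\sigma,\sigma_I)-t_I|\le\xi\quad\text{for every $j$-set }I\subset[k].$$
Put $t(Y)=\sum_{I\subset Y}t_I$ for $Y\subset[k]$. Since $(La_\sigma)_\sigma=1$, we have $t([k])=1+O(\xi)$.

Let $U_\sigma$ be the union of $\sigma$, $\sigma^+$ and all $j$-sets $e$ with $|L(\sigma,e)|>\xi$. Its size is at most $2k+2jm\Lambda/\xi$. Choose a uniformly random set $W$ of nodes, and keep those $\sigma$ with $U_\sigma\cap W=\sigma$. For some $W$, the resulting family $F$ contains a constant fraction of $T$. For $\sigma\in F$ and every $k$-set $\tau\subset W$,
$$\tau\cap\sigma=\sigma_Y\quad\Longrightarrow\quad(La_\tau)_\sigma=t(Y)+O(\xi).\tag{3}$$

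Since $\mathrm{rs}_{j,k}(n)\ge n^{j-o(1)}$, we may assume that
$$|F|>2^kn^{j-1}.\tag{4}$$
In particular, $|W|\ge2k$ for large $n$.

*Step 2: Every maximal heavy set of size at least $j$ has size $k-1$.*

Suppose that $J$ is maximal heavy and $j\le|J|\le k-2$. Let $\kappa=\sigma_J$ with $\sigma\in F$. By maximality, the members of $F_0$ containing $\kappa$ are disjoint outside $\kappa$. Their number $d$ satisfies $\sqrt D\le d\le n$, and the mean $\bar a$ of their columns satisfies $\|\bar a-a_\kappa\|_2\le\sqrt{m/d}$.

Take a $k$-set $\tau\supset\kappa$ and put $y=La_\tau$. The residual $a_\tau-A_Ty$ has Euclidean norm at most $\sqrt m$ and is orthogonal to $\bar a$. Its inner product with $a_\kappa$ is therefore at most $m/\sqrt d$, which is at most $\xi$ for large $D$. Using $\|y\|_1\le1$, we get
$$\binom{|J|}j-\xi\ \le\ \sum_{\sigma'\in T}y_{\sigma'}\binom{|\sigma'\cap\kappa|}j\ \le\ \binom{|J|}j-\sum_{\sigma'\not\supset\kappa}|y_{\sigma'}|.$$
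Thus $|y_{\sigma'}|\le\xi$ whenever $\sigma'\not\supset\kappa$.

Let $\mathcal S$ be the collection of proper subsets of $J$ of the form $P=\{i\in J:\sigma_i=\sigma_i'\}$ with $\sigma,\sigma'\in F$. Take such a $P$ and a set $Y$ with $P\subset Y\subset[k]$ and $|Y\setminus P|\le k-|J|$. Complete $\sigma_J\cup\sigma'_Y$ to a $k$-set using nodes of $W\setminus\sigma'$. The preceding bound and (3) give
$$t(Y)=O(\xi).\tag{5}$$

For $P\subset J$, and with $J^c=[k]\setminus J$, define
$$\chi(P)=t(P\cup J^c)+\frac1{j-1}\sum_{i\in J^c}\ \sum_{l\in J\setminus P}\Big(t(P\cup\{i,l\})-t(P\cup\{i\})\Big).$$
Then $\chi(J)=1+O(\xi)$. Since $k-|J|\ge2$, equation (5) gives $\chi(P)=O(\xi)$ for $P\in\mathcal S$.

Let $\mathcal V$ be the span of the functions $P\mapsto\mathbf 1[S\subset P]$ with $S\subset J$ and $|S|\le j-2$. We check that $\chi\in\mathcal V$ by considering each $t_I$.

- If $I\subset J$, then $I$ is heavy and $t_I=0$.
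- If $|I\setminus J|=1$, the coefficient of $t_I$ is $\frac1{j-1}\binom{|I\cap P|}{j-2}$, which lies in $\mathcal V$.
- If $|I\setminus J|\ge2$, the coefficient is $\mathbf 1[I\cap J\subset P]$, which also lies in $\mathcal V$.

Suppose that, on $\mathcal V$, evaluation at $J$ were a linear combination of evaluations on $\mathcal S$. There are only finitely many pairs $(J,\mathcal S)$, so the coefficients could be bounded in terms of $j,k$. This would give $\chi(J)=O(\xi)$, which is impossible for small $\xi$. Hence some $\chi'\in\mathcal V$ vanishes on $\mathcal S$ and has $\chi'(J)=1$.

We finish with a rank argument in the manner of Frankl and Wilson (1981). Index a matrix by the distinct sets $\kappa=\sigma_J$ with $\sigma\in F$, and give it the entries $\chi'(\{i\in J:\kappa_i=\kappa'_i\})$. This is the identity matrix. It is also a combination of the matrices $\mathbf 1[\kappa_S=\kappa'_S]$ with $|S|\le j-2$, each of rank at most $n^{j-2}$. So there are at most $2^kn^{j-2}$ sets $\kappa$. Each lies in at most $n$ members of $F$, contradicting (4). This proves Step 2.

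*Step 3: Splitting $F$.*

Let $Z=\{i:[k]\setminus\{i\}\text{ is heavy}\}$ and $z=|Z|$. By Step 2, a $j$-subset of $[k]$ is light exactly when it contains $Z$. Some $j$-set is light because $t([k])\ne0$, so $z\le j$.

If $z=j$, then $t_Z=1+O(\xi)$ and all other $t_I$ vanish. By (4), two distinct members $\sigma,\sigma'$ agree in $j-1$ positions of $Z$. A $k$-set $\tau\subset W$ containing $\sigma_Z\cup\sigma'_Z$ then has $\|La_\tau\|_1\ge2-O(\xi)$ by (3). This is impossible, so $z<j$.

For each value $\zeta$ of $\sigma_Z$, let $F_\zeta=\{\sigma\in F:\sigma_Z=\zeta\}$. Distinct members of $F_\zeta$ share at most $j-1$ nodes, since otherwise they would agree on a light $j$-set.

**Claim.** *Let $\tau\supset\zeta$ have one node in each part. If every face of $\tau$ containing $\zeta$ lies in $\partial F_\zeta$, then $\tau\in F_\zeta$.*

Suppose that $\tau\notin F_\zeta$, and put $y=La_\tau$. Since $z<j$, we have $\tau\subset W$. Let $\Sigma$ consist of the members of $F_\zeta$ that share a face with $\tau$, so $|\Sigma|\le m$. For $\sigma\in\Sigma$ write $\tau\cap\sigma=\sigma_{B_\sigma}$, where $j\le|B_\sigma|<k$.

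Each light $j$-set lies in exactly one $B_\sigma$. By (3), $\sum_{\sigma\in\Sigma}y_\sigma=1+O(\xi)$. The other entries of $y$ therefore have total absolute value $O(\xi)$.

Apply the normal equation $\langle a_\rho,a_\tau\rangle=\langle a_\rho,A_Ty\rangle$ with $\rho=\sigma$ and with $\rho=\sigma^+$, where $\sigma\in\Sigma$. Since $\sigma^+\cap W=\sigma_Q$, neither set shares a face with a member of $\Sigma\setminus\{\sigma\}$. We obtain
$$\binom{|B_\sigma|}j=my_\sigma+O(\xi),\qquad\binom{|B_\sigma\cap Q|}j=\binom{|Q|}jy_\sigma+O(\xi).\tag{6}$$
For small $\xi$, integrality turns these estimates into identities:
$$\sum_{\sigma\in\Sigma}\binom{|B_\sigma|}j=m,\qquad m\binom{|B_\sigma\cap Q|}j=\binom{|Q|}j\binom{|B_\sigma|}j.\tag{7}$$

If $Q=[k]$, no member of $\Sigma$ shares a face with another member of $T$. Then $\tau\notin T$, and the first equation in (6) is exact. So $\|y\|_1\ge1$ by (7), contrary to IRR.

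Otherwise $j\le|Q|<k$. By the first identity in (7), every $j$-subset of $[k]$ lies in exactly one $B_\sigma$. Fix a $(j-1)$-set $S\subset Q$. The sets $B_\sigma\setminus S$ with $B_\sigma\supset S$ partition $[k]\setminus S$. By averaging, some such $B=B_\sigma$ satisfies
$$\frac{|B\setminus Q|}{|B|-i}\le\frac{k-|Q|}{k-i}\tag{8}$$
for $i=j-1$. For $0\le i\le j-2$, the inequality $|B|<k$ gives
$$\frac{|B|-j+1}{|B|-i}<\frac{k-j+1}{k-i},$$
so (8) holds strictly for these $i$. Subtract both sides of (8) from $1$ and multiply over $0\le i\le j-1$. All factors are positive, and we get
$$\binom{|B\cap Q|}j\Big/\binom{|B|}j>\binom{|Q|}j\Big/m.$$
This contradicts (7) and proves the claim.

*Step 4: Counting.*

Suppose that $z=j-1$. By (4), some $F_\zeta$ has two members. Replace one node of the first, outside $\zeta$, by the corresponding node of the second. By the claim, the result lies in $F_\zeta$. It differs from the first member but shares $k-1\ge j$ nodes with it, which is impossible.

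Hence $z\le j-2$. Remove $\zeta$ from each member of $F_\zeta$. The resulting $(k-z)$-sets overlap in at most $j-z-1$ nodes. Since $j-z\ge2$, every $(k-z)$-clique of their $(j-z)$-uniform shadow has one node in each remaining part. By the claim, they form an RS family for $(j-z,k-z)$. Therefore
$$|F|\le n^z\,\mathrm{rs}_{j-z,k-z}(n)=O(\mathrm{rs}_{j,k}(n))$$
by Lemma 9. As $F$ contains a constant fraction of $T$, the theorem follows. ∎

## 5 Conclusions

Replacing the overlap criterion by the full irrepresentable condition raises the number of certified cliques, for fixed $j$ and $k$, from $O(n^{j-1})$ to the order of the Ruzsa–Szemerédi number. It never reaches a constant fraction of the number of observations. When $k$ grows, the same replacement gives up polynomial time recovery unless $\mathrm{NP}=\mathrm{RP}$, already at overlap $j-1$. An efficient algorithm with a worst-case recovery guarantee therefore needs an assumption stronger than IRR.

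Two questions remain open here. Our hard instances have IRR margin at least $1/\binom kj$, and we do not know whether hardness persists at margins of order $1/k$. We also do not know whether the lower bound $2^{\Omega(k)}$ can be raised to $n^{\Omega(k)}$.
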